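# The price of module invariance in sensor selection for local module identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A module in a linear dynamic network can be identified by abstracting the network to a set of measured nodes in such a way that the module remains invariant. We determine how many sensors this requirement can waste. The topology is known, the modules are generic and of unknown order, the noise is unstructured, and every node can be measured. The output node of the module has no excitation of known gain, and $h$ of the other nodes that influence it have no excitation of their own. If any method identifies the module with $a$ sensors besides its input and output, then immersion does so with at most $(h+2)a+1$, or one more if the input is excited with a known gain. For all $h\ge0$ and $a\ge1$ there is a network in which no invariant abstraction, identified through its zero pattern, does better. For fixed $h$ the best immersion can be computed in polynomial time, and it is NP-hard to distinguish networks in which it is exactly optimal from networks in which it is too large by a factor $h+2-\varepsilon$. If the output is excited with a known gain, the approximation threshold for sensor selection is $h+1$.

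## 1 Introduction

In a large interconnected system, one is often interested in the dynamics of a single link. Sensors are costly, so a basic question is how few node signals suffice to identify that link, or module. For networks of known topology, the question has been approached in several ways.

- Dankers et al. (2016) remove unmeasured nodes by *immersion*. The target module remains invariant if measured nodes block all parallel paths and all loops around its output. Linder and Enqvist (2017) reconstruct unmeasured nodes from their out-neighbors. Weerts et al. (2020) unite the two in a general notion of *abstraction* and give sufficient conditions for invariance.
- Hendrickx et al. (2019) characterize generic identifiability of a module when every node is excited with a known gain.
- For partial excitation and measurement, Bazanella et al. (2019), Ramaswamy et al. (2019) and Shi et al. (2023) give sufficient conditions that do not require invariance. Necessary conditions are given by Shi et al. (2023) for one module and by Cheng et al. (2023) for a full network.
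- Jahandari and Materassi (2022) use minimum cuts to select optimal measurements for a multi-input single-output prediction error method with passive data.

Weerts et al. (2020) conclude by observing that invariance is not needed for consistency, since the target might be recovered from several modules of an abstracted network. They leave open how much can be gained in this way. To our knowledge, the later literature does not bound this gain either.

We determine the worst-case gain exactly, for generic modules of unknown order, unstructured noise and freely placed sensors. Let $a^*$ be the number of sensors needed by the best possible method, besides those at the input and output. Let $a_{\rm inv}$ be the number needed by the best invariant abstraction. Suppose that the output has no excitation of known gain and that $h$ other nodes with a path to it are unexcited. Then

$$a^*\le a_{\rm inv}\le (h+2)a^*+1+\kappa ,$$

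where $\kappa=1$ if the input is excited with a known gain, and $\kappa=0$ otherwise. The upper bound is attained for every $h$ and every $a^*\ge1$. The savings cannot in general be found efficiently: unless P = NP, no polynomial-time algorithm always saves even one sensor on networks where a factor $h+2-\varepsilon$ can be saved.

The main tool is a necessary condition for identifiability that couples the excitations to the sensors. It is proved by constructing a second stable network with the same measured signals, so it applies to every identification method.

Section 2 fixes the setting and Section 3 determines $a_{\rm inv}$. Section 4 illustrates how invariance wastes sensors. The bound and its sharpness are the subject of Section 5, and the complexity results follow in Section 6. All proofs are in the Appendix.

## 2 Dynamic network definition

The topology is a directed graph on $L$ nodes without self-loops. The in-neighbors and out-neighbors of node $k$ form the sets $\mathcal N_k^-$ and $\mathcal N_k^+$. The node signals satisfy

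$$w(t)=G(q)w(t)+u(t)+v(t),\qquad v(t)=H(q)e(t),$$

where $e$ is white noise with covariance $\Lambda>0$. Each node $k$ in a given set $\mathcal R$ has its own known excitation $r_k$, which enters as $u_k=R_k(q)r_k$. At the other nodes $u_k=0$. We call $R_k$ the *gain* at $k$. The target module is $G_{ji}$.

We write $K=I-G$ and $T=K^{-1}$. Sets in subscripts select rows and columns. Ranks and spans are taken over the field $\mathbb F=\mathbb R(q)$.

**Definition 1 (model set).** The model set consists of all rational models, of any order, such that:

- $G$ is proper and stable, and $G_{lk}=0$ if there is no edge $k\to l$;
- all principal minors of $K(\infty)$ are nonzero, and $T$ is stable;
- the gains are nonzero, proper and stable, and those in a specified subset are fixed at known values;
- $H$ is monic, stable and stably invertible, with no further structure.

**Definition 2 (identifying set).** A node set $\mathcal S\supseteq\{i,j\}$ is *identifying* if every model that reproduces the true transfer from $r$ to $w_{\mathcal S}$ and the true noise spectrum of $w_{\mathcal S}$ has the true $G_{ji}$. The minimum of $|\mathcal S|-2$ over identifying sets is $a^*$, with $\min\emptyset=\infty$.

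Additional sensors never destroy identifiability. Hence a method that omits $w_i$ or $w_j$ also needs at least $a^*$ other sensors.

Let $\mathcal U$ be the set of unexcited nodes, other than $j$, that have a path to $j$, and let $h=|\mathcal U|$. Put $\kappa=1$ if $i$ is excited and $R_i$ is known, and $\kappa=0$ otherwise. The following assumption is lifted in Section 6.3.

**Assumption 3.** Node $j$ is unexcited, or its gain $R_j$ is unknown.

It holds in particular when only the topology is known.

A path may consist of one node. Let $b(\mathcal A\to\mathcal B)$ be the maximum number of vertex-disjoint paths from $\mathcal A$ to $\mathcal B$. By Menger's theorem, this is also the minimum size of a *separator*, a node set that meets every such path.

One proof uses the *split network*. It has an extra node $j'$, which takes over the external input of $j$ and all edges into $j$ except $i\to j$. Node $j'$ feeds $j$ with unit gain, so $w_{j'}=w_j-G_{ji}w_i$.

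**Definition 4 (generic modules).** $G$ is *generic* if every minor of $K$, and of its counterpart in the split network, is nonzero unless it vanishes identically as a polynomial in the modules.

Almost all parameter values are generic when every module has its own free scale factor. For generic $G$,

$$\operatorname{rank}T_{\mathcal B\mathcal A}=b(\mathcal A\to\mathcal B). \tag{1}$$

This is the generic rank theorem (van der Woude, 1991; Hendrickx et al., 2019), combined with Jacobi's identity, which expresses minors of $T$ through minors of $K$. It also holds in the split network, since rescaling $w_{j'}$ turns a free gain into the unit gain.

The true network is assumed generic throughout. The competing models in Definition 2 need not be generic.

## 3 Abstractions with an invariant module

### 3.1 Invariant abstractions

An abstraction to $\mathcal S$ is a network on the nodes $\mathcal S$ that reproduces the transfer from $r$ to $w_{\mathcal S}$ and the noise spectrum (Weerts et al., 2020). Its equation for $w_j$ has the form

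$$w_j=\check G_{ji}w_i+\check G_{j\mathcal D}w_{\mathcal D}+\sum_{k\in\mathcal R\setminus\mathcal X}\check R_{jk}r_k+\check v_j .$$

Here $\mathcal D$ contains the other predictor inputs, and $\mathcal X$ contains the excitations that are absent from the equation. Suppose that only this zero pattern is imposed. Then the data constrain the modules $g_i=\check G_{ji}$ and $g_{\mathcal D}=\check G_{j\mathcal D}$ only through

$$T_{j\mathcal X}=g_iT_{i\mathcal X}+g_{\mathcal D}T_{\mathcal D\mathcal X}. \tag{2}$$

**Definition 5 (invariant abstraction).** A set $\mathcal S\supseteq\{i,j\}$ *admits an invariant abstraction* if, for some $\mathcal D\subseteq\mathcal S\setminus\{i,j\}$ and $\mathcal X\subseteq\mathcal R$, equation (2) is solvable over $\mathbb F$ and every solution has $g_i=G_{ji}$. The minimum of $|\mathcal S|-2$ over such sets is $a_{\rm inv}$.

No elimination algorithm is prescribed, and the abstracted modules may be non-proper or unstable. The definition covers every choice of indirect observations in Weerts et al. (2020) for which the target is invariant and identifiable from the zero pattern.

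### 3.2 The smallest invariant abstraction

**Definition 6 (probe).** A *probe* is a vector $p\in\mathbb F^L$ with

$$p_i=1,\qquad p_k=0\quad(k\in\mathcal N_j^-\setminus\{i\}),\qquad (Kp)_l=0\quad(l\in\mathcal U\cup\{j\}). \tag{3}$$

A probe describes a response in which $w_j$ is driven by $w_i$ alone. In particular, $p_j=G_{ji}\neq0$. For node sets $\mathcal W$ and $\mathcal A$, define

$$\partial\mathcal W=\Big(\mathcal W\cup\bigcup_{k\in\mathcal W}\mathcal N_k^+\Big)\setminus\{j\},\qquad \rho(\mathcal A)=b(\mathcal A\to\mathcal N_j^-).$$

By (1), $\rho$ is a matrix rank function, so it is monotone and submodular.

**Proposition 7.** For a generic network,

$$a_{\rm inv}=\min_{p\text{ a probe}}\rho(\partial\operatorname{supp}p)-1 .$$

If this number is finite, it is attained by immersion to an identifying set. For fixed $h$, such a set can be computed in polynomial time.

**Proof:** See Section 8.1. □

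Thus indirect observations do not reduce the number of sensors when all nodes can be measured. The separator argument in the proof is close to those for instrumental cutsets (Kumor et al., 2019) and disconnecting sets (Shi et al., 2023).

## 4 Two abstractions applied to an example network

Consider the nodes $i,j,y,1,2,3$, all excited with unknown gains, and the edges

$$i\to j,\quad i\to1\to j,\quad j\to2\to j,\quad j\to3\to j,\quad 1\to y,\quad 2\to y,\quad 3\to i .$$

There is one parallel path and there are two short loops, and $a_{\rm inv}=3$. Nevertheless $\mathcal S=\{i,j,y\}$ is identifying.

First solve the equation of $w_y$ for $w_1$, and eliminate $w_2,w_3$ by their own equations. This creates a self-loop $\ell$ at $w_j$, and gives

$$w_j=\frac{G_{ji}}{1-\ell}w_i+g\,w_y+\frac{R_j}{1-\ell}r_j+\cdots .$$

The omitted terms contain noise and excitations other than $r_i,r_1,r_j$. The excitations $r_i,r_1$ determine the first two coefficients, after which $r_j$ determines the third. We obtain $G_{ji}/R_j$.

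Next solve the equations of $w_y,w_i$ for $w_2,w_3$, and eliminate $w_1$ by its own equation. No self-loop arises, and

$$w_j=g'w_i+g''w_y+R_jr_j+\cdots ,$$

with $r_2,r_3$ absent. These two excitations determine $g',g''$, and then $R_j$ follows.

Neither abstraction leaves the target invariant, but together they determine it. Recovering a module from several estimated transfers is a known idea (Ramaswamy et al., 2019). The saving here arises because $w_y$ observes a different node in each abstraction. The next section limits how much such reuse can achieve.

## 5 A lower bound for arbitrary identification methods

### 5.1 A necessary condition

Fix $\mathcal S\supseteq\{i,j\}$, and let $\tau_k=T_{\mathcal Sk}$ be the response of the sensors to an input at $k$. Put $\mathcal O_k=\mathcal N_k^+$ for $k\ne i$, and

$$\mathcal O_i=\begin{cases}\mathcal N_i^+\setminus\{j\},&\kappa=1,\\ (\mathcal N_i^+\cup\{i\})\setminus\{j\},&\kappa=0.\end{cases}$$

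Node $k$ is *masked* if $\tau_j\in\operatorname{span}\{\tau_l:l\in\mathcal O_k\}$, and *clear* otherwise. For a masked node, the sensors can confuse a change in its outgoing transfers with an input at $j$. All in-neighbors of $j$ other than $i$ are masked.

**Proposition 8.** Under Assumption 3, if $\mathcal S$ is identifying, then some probe is supported on clear nodes. If no such probe exists, the model set contains a model with a different $G_{ji}$ that produces the same $w_{\mathcal S}$ for all $r$ and $e$.

**Proof:** See Section 8.2. □

In our setting, the two necessary path conditions of Shi et al. (2023, Lemma 1) follow from the existence of a probe and from $i$ being clear. Proposition 8 requires in addition that one probe avoids all masked nodes.

### 5.2 The bound and its sharpness

A minimal probe has at most $h+2$ nodes in its support. Each clear node can be separated from the in-neighbors of $j$ by about as many nodes as there are sensors. Combining these separators gives the main result.

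**Theorem 9.** For a generic network that satisfies Assumption 3,

$$a^*\le a_{\rm inv}\le(h+2)a^*+1+\kappa . \tag{4}$$

If no loop passes through $j$, then

$$a_{\rm inv}\le(h+1)a^*+\kappa . \tag{5}$$

**Proof:** See Section 8.3. □

**Theorem 10.** Let $h\ge0$, $a\ge1$ and $\kappa\in\{0,1\}$. There is a network with these values of $h$ and $\kappa$, with $j$ unexcited, for which

$$a^*=a,\qquad a_{\rm inv}=(h+2)a+1+\kappa .$$

There is also one without loops through $j$ for which $a^*=a$ and (5) is an equality. It is acyclic if $\kappa=0$. Both statements hold for every generic $G$, whichever gains at nodes other than $i$ are known.

**Proof:** See Section 8.4. □

### 5.3 Interpretations and discussion

If all nodes are excited and only the topology is known, (4) says that a method with $s$ sensors in total can be matched by immersion with $2s-1$. If moreover no loop passes through $j$, immersion is exactly optimal.

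Without a bound on $h$, the price of invariance grows linearly with the network size. The acyclic example with $a=1$ has $2h+5$ nodes. Three sensors identify its target, whereas every invariant abstraction retains at least $h+3$ nodes.

**Remark 11.** Known zeros in $H$ allow noise to act as an excitation, and can lower the number of sensors. A lower bound still holds. Let $a_0$ be the fewest nodes that, together with $i$, block all parallel paths and all loops around $j$. Under Assumption 3, for any excitation set and any zero pattern of $H$, every identifying set satisfies

$$a_0\le2(|\mathcal S|-2)+1+\kappa .$$

This includes passive data. The proof is at the end of Section 8.3.

## 6 Complexity of node selection

An instance consists of the graph, the target, the excited nodes and the list of nodes with known gains.

### 6.1 Improving on immersion

For fixed $h$, Proposition 7 and Theorem 9 give a polynomial-time selection with at most $(h+2)a^*+2$ additional sensors. The factor is optimal.

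**Theorem 12.** Fix $h\ge0$, $0<\varepsilon<1$ and $C\ge0$. For generic networks that satisfy Assumption 3 and have $|\mathcal U|=h$ and $a^*<\infty$, it is NP-hard to distinguish between

1. $a_{\rm inv}>(h+2-\varepsilon)a^*+C$;
2. $a_{\rm inv}=a^*$.

This holds whichever gains at nodes other than $j$ are known.

**Proof:** See Section 8.5. □

An algorithm that always returns an identifying set, and saves one sensor over immersion in case 1, would distinguish the two cases.

### 6.2 Nodes that cannot be measured

Indirect observations are most useful when some nodes are inaccessible. Weerts et al. (2020) select them by a recursive blocking strategy. No efficient version of this strategy can have a constant-factor guarantee.

**Corollary 13.** If sensors are restricted to a given set of nodes, it is NP-hard to approximate the smallest identifying set within any constant factor, even for generic acyclic networks with $h=0$. The same holds if the set must also satisfy the invariance conditions of Weerts et al. (2020).

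**Proof:** See Section 8.6. □

### 6.3 A known gain at the output

Assumption 3 cannot be dropped from Theorem 9. Take $i\to j$ together with $n$ loops $j\to k\to j$, and excite all nodes with known unit gains. Then $G_{ji}=T_{ji}/T_{jj}$, so $a^*=0$, while $a_{\rm inv}=n$. The selection problem still has an exact threshold.

**Theorem 14.** Fix $h$, and consider generic networks in which $j$ is excited with a known gain. If $a^*<\infty$, an identifying set with at most $(h+1)a^*+\kappa$ additional sensors can be computed in polynomial time. For $h\ge1$, $\varepsilon>0$ and any constant $C$, it is NP-hard to guarantee at most $(h+1-\varepsilon)a^*+C$.

**Proof:** See Section 8.7. □

In the customary setting where all gains are known, Theorems 9, 12 and 14 have a common form. If $\nu$ nodes with a path to $j$ are unexcited, counting $j$ itself, then for fixed $\nu$ the approximation threshold is $\nu+1$, with an additive constant allowed.

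## 7 Conclusions

When the output has no excitation of known gain, the worst-case price of module invariance is a factor $h+2$ in the number of sensors. The additive terms have also been determined. For fixed $h$, immersion achieves the best factor available to any polynomial-time selection, unless P = NP.

These results concern generic, unknown modules and the number of sensors. Known modules or known model orders may permit further savings. The variance of estimates that reuse sensors has not been addressed.

## 8 Appendix

We repeatedly use the following observation. A path to $\mathcal N_j^-$ that does not start at $j$ can be cut at its first node in $\mathcal N_j^-$. It then avoids $j$ and can be extended to $j$.

### 8.1 Proof of Proposition 7

**Step a: from a probe to an immersion.** Let $p$ be a probe with support $\mathcal W$. Let $\mathcal C$ be a minimum separator from $\partial\mathcal W$ to $\mathcal N_j^-$. It contains $i$. Put

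$$\mathcal D=\mathcal C\setminus(\mathcal W\cup\{j\}),\qquad \mathcal S=\mathcal D\cup\{i,j\},$$

so that $|\mathcal D|\le\rho(\partial\mathcal W)-1$. Let $\mathcal B$ be the set of nodes with a path to $\mathcal N_j^-$ that avoids $\mathcal S$ entirely. Then

$$\partial\mathcal W\cap\mathcal B=\emptyset . \tag{6}$$

Indeed, suppose that such a path starts in $\partial\mathcal W$. By (3) its last node is outside $\mathcal W$. Take the part after its last node in $\mathcal W$, or the whole path if there is none. This part starts in $\partial\mathcal W$ and avoids $\mathcal W\cup\mathcal S\supseteq\mathcal C$, a contradiction.

Since $i,j\in\mathcal W$, (6) shows that the in-neighbors of $\mathcal B$ lie in $\mathcal B\cup\mathcal D$. So does $\mathcal N_j^-\setminus\{i\}$. In every model of the model set, eliminating $w_{\mathcal B}$ therefore gives the immersed equation

$$w_j=G_{ji}w_i+\check G_{j\mathcal D}w_{\mathcal D}+u_j+v_j+G_{j\mathcal B}K_{\mathcal B\mathcal B}^{-1}(u_{\mathcal B}+v_{\mathcal B}). \tag{7}$$

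Thus (2) has a solution with $g_i=G_{ji}$ for $\mathcal X=\mathcal R\setminus(\mathcal B\cup\{j\})$.

Let $\mathcal A$ be the set of nodes with a path to $j$. It contains $\mathcal S$, by minimality of $\mathcal C$. Let $\hat u$ equal $Kp$ on $\mathcal A$ and zero elsewhere. By (3) and (6), $\hat u$ is supported in $\mathcal X$. Since $\mathcal A$ contains all in-neighbors of its nodes, $T\hat u=p$ on $\mathcal A$. Multiplying (2) by $\hat u_{\mathcal X}$ gives $g_i=p_j=G_{ji}$. Hence $\mathcal S$ admits an invariant abstraction.

The solutions of (2) do not change when its columns are multiplied by nonzero gains, so they depend only on the data. Since (7) holds in every model, $\mathcal S$ is identifying.

**Step b: from an abstraction to a probe.** Take $\mathcal D,\mathcal X$ as in Definition 5. Work in the split network, replacing $j$ by $j'$ in $\mathcal X$ if it occurs. The row $T_{j\mathcal X}-G_{ji}T_{i\mathcal X}$ lies in the row space of $T_{\mathcal D\mathcal X}$, and $T_{i\mathcal X}$ does not. With $c=b(\mathcal X\to\mathcal D)\le|\mathcal D|$, equation (1) gives

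$$b(\mathcal X\to\mathcal D\cup\{j'\})=c,\qquad b(\mathcal X\to\mathcal D\cup\{i\})=c+1 .$$

Choose a separator $\mathcal C$ of size $c$ for the first pair of sets, and $c+1$ disjoint paths for the second. Exactly $c$ of the paths end in $\mathcal D$. Each of these meets $\mathcal C$ once, and together they exhaust it. The remaining path $\pi$ ends at $i$ and avoids $\mathcal C$.

Suppose that $j$ or $j'$ belongs to $\mathcal C$. The path through that node avoids $i$, does not start at $j$, and ends in $\mathcal D$. It therefore uses the edge $j'\to j$. If its node in $\mathcal C$ is $j$, then its initial part reaches $j'$ while avoiding $\mathcal C$. If that node is $j'$, then $\pi$, the edge $i\to j$ and its final part reach $\mathcal D$ while avoiding $\mathcal C$. Both are impossible, so $j,j'\notin\mathcal C$.

Let $\mathcal B$ now be the set of nodes with a path to $j'$ that avoids $\mathcal C$. It contains $j'$ and no node of $\mathcal X$. It contains neither $i$ nor $j$, since both are reached from $\mathcal X$ without meeting $\mathcal C$. Its in-neighbors lie in $\mathcal B\cup\mathcal C$.

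Cutting the paths at $\mathcal C$ shows that $b(\mathcal X\to\mathcal C\cup\{i\})=c+1$. By (1), some input supported in $\mathcal X$ has a response $p$ with $p_i=1$ and $p_{\mathcal C}=0$. The equations at $\mathcal B$ force $p_{\mathcal B}=0$. Since $\mathcal N_j^-\setminus\{i\}\subseteq\mathcal B\cup\mathcal C$ and $j'\notin\mathcal X$, the restriction of $p$ to the original nodes is a probe.

Its support $\mathcal W$ avoids $\mathcal B\cup\mathcal C$, so $\partial\mathcal W$ avoids $\mathcal B$. Hence $\mathcal C\cup\{i\}$ separates $\partial\mathcal W$ from $\mathcal N_j^-$, and $\rho(\partial\mathcal W)\le|\mathcal D|+1$. Together with Step a, this proves the formula.

**Step c: small supports.** Let $\mathcal W$ be an inclusion-minimal support of a probe. The columns of $K_{\mathcal U\cup\{j\},\,\mathcal W\setminus\{i\}}$ are independent, since otherwise subtracting a kernel vector would remove a node from the support. Hence

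$$|\mathcal W|\le h+2. \tag{8}$$

A set $\mathcal W$ with $\mathcal W\cap\mathcal N_j^-=\{i\}$ contains the support of a probe exactly when deleting column $i$ does not change the rank of $K_{\mathcal U\cup\{j\},\mathcal W}$. For generic $G$, these ranks are sizes of maximum bipartite matchings. We can therefore enumerate all minimal supports among the $O(L^h)$ sets that contain $i,j$ and satisfy (8). By monotonicity of $\rho$, one minimum separator computation for each of them finds the optimum. □

### 8.2 Proof of Proposition 8

Suppose that no probe vanishes on all masked nodes. Let $\delta_k$ denote the unit vectors. The masked nodes include $\mathcal N_j^-\setminus\{i\}$. Thus the equations $p_k=0$ for masked $k$, together with $(Kp)_l=0$ for $l\in\mathcal U\cup\{j\}$, imply $p_i=0$. By linear algebra,

$$\delta_i^T=\sum_{k\text{ masked}}\alpha_k\delta_k^T+d^TK \tag{9}$$

for some $\alpha_k\in\mathbb F$ and some $d$ supported in $\mathcal U\cup\{j\}$. For each masked $k$, choose $\xi_k$ supported in $\mathcal O_k$ with $T_{\mathcal S\cdot}\xi_k=\tau_j$. For a nonzero $\mu\in\mathbb F$ to be chosen below, define

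$$K'=K-\frac{\mu}{1+\mu d_j}\,\delta_j\delta_i^T+\sum_{k\text{ masked}}\frac{\mu\alpha_k}{1+\mu d^T\xi_k}\,\xi_k\delta_k^T,\qquad Q=T_{\mathcal S\cdot}+\mu\tau_jd^T .$$

We have $Q\delta_j=(1+\mu d_j)\tau_j$ and $Q\xi_k=(1+\mu d^T\xi_k)\tau_j$. Therefore, by (9),

$$QK'=I_{\mathcal S\cdot}+\mu\tau_j\Big(d^TK-\delta_i^T+\sum_k\alpha_k\delta_k^T\Big)=I_{\mathcal S\cdot}. \tag{10}$$

The off-diagonal entries of $K'$ respect the topology. Its diagonal part $\Delta$ is the identity, except possibly for $\Delta_{ii}$ when $\kappa=0$. Put $G'=I-\Delta^{-1}K'$. Since $j\notin\mathcal O_i$,

$$G'_{ji}=G_{ji}+\frac{\mu}{1+\mu d_j}\ne G_{ji}.$$

Take $\mu=\epsilon q^{-n}\chi(q)$, where $\chi$ is a common denominator of $d_j$, all $d^T\xi_k$ and all entries of $\alpha_k\xi_k$. For large $n$, both $\mu$ and its products with these functions are strictly proper finite impulse responses. For small $\epsilon>0$, the difference $G'-G$ is then stable, strictly proper and arbitrarily small in the $H_\infty$ norm. So well-posedness is preserved, and $T'=(I-G')^{-1}$ is stable.

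By (10), $T'_{\mathcal S\cdot}=Q\Delta$. At excited nodes its columns equal those of $T_{\mathcal S\cdot}$, apart from a factor $\Delta_{ii}$ at $i$ and a factor $1+\mu d_j$ at $j$. Divide the corresponding gains by these factors. No known gain changes, by Assumption 3 and the definition of $\kappa$.

Finally, put $H'=(I-G')TH$. This filter is monic and stable, its inverse $H^{-1}KT'$ is stable, and $T'H'=TH$. The new model has the same maps from $r$ and $e$ to $w_{\mathcal S}$. □

### 8.3 Proof of Theorem 9 and Remark 11

The inequality $a^*\le a_{\rm inv}$ is part of Proposition 7. For the other one, let $\mathcal S$ be identifying with $|\mathcal S|=a+2$.

**Step a: one clear node.** Let $k$ be clear. By (1),

$$b(\mathcal O_k\to\mathcal S)<b(\mathcal O_k\cup\{j\}\to\mathcal S)\le a+2 .$$

A minimum separator from $\mathcal O_k$ to $\mathcal S$ thus has at most $a+1$ nodes. It does not contain $j$, for otherwise it would also separate $\mathcal O_k\cup\{j\}$ from $\mathcal S$. Since $j\in\mathcal S$, it separates $\mathcal O_k$ from $\mathcal N_j^-$.

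If $k\notin\{i,j\}$, then $k\notin\mathcal N_j^-$, so every path from $k$ to $\mathcal N_j^-$ continues through $\mathcal O_k$. Also $\partial\{j\}=\mathcal O_j$, and $\partial\{i\}$ exceeds $\mathcal O_i$ by $\kappa$ nodes. For clear nodes we conclude that

$$\rho(\partial\{k\})\le a+1\quad(k\neq i),\qquad \rho(\partial\{i\})\le a+1+\kappa . \tag{11}$$

**Step b: combining the nodes.** By Proposition 8, there is a probe $p$ whose support $\mathcal W$ is inclusion-minimal and consists of clear nodes. Let $\{i,j\}\subseteq\mathcal W'\subsetneq\mathcal W$. Setting $p$ to zero outside $\mathcal W'$ violates one of the equations $(Kp)_l=0$. That equation involves both a node of $\mathcal W'$ and a node $k\in\mathcal W\setminus\mathcal W'$.

Within $\mathcal W$, equation $j$ involves only $i$ and $j$. Hence $l\in\mathcal U$ and $l\in\partial\mathcal W'\cap\partial\{k\}$. Since $l$ has a path to $j$, we have $\rho(\{l\})=1$. Submodularity and (11) give

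$$\rho(\partial(\mathcal W'\cup\{k\}))\le\rho(\partial\mathcal W')+(a+1)-1 .$$

By (8), at most $h$ such steps lead from $\{i,j\}$ to $\mathcal W$. Thus

$$\rho(\partial\mathcal W)\le(a+1+\kappa)+\rho(\partial\{j\})+ha .$$

Proposition 7 and (11) now give (4). If no loop passes through $j$, then $\rho(\partial\{j\})=0$, which gives (5).

**Step c: structured noise.** For Remark 11, apply Section 8.2 with $\mathcal U$ replaced by the empty set. Then $d$ is supported at $j$, so $T'_{\mathcal S\cdot}=T_{\mathcal S\cdot}\Theta$ with $\Theta$ diagonal, monic, stable and stably invertible. We may therefore choose $H'=\Theta^{-1}H$, which preserves the zero pattern.

It follows that $i$ and $j$ are clear for every identifying set. Apply Step a of Section 8.1, again with $\mathcal U=\emptyset$, to $p=\delta_i+G_{ji}\delta_j$. By (6) the resulting set blocks all parallel paths and loops. By (11), $a_0\le\rho(\partial\{i,j\})-1\le2a+1+\kappa$. □

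### 8.4 Proof of Theorem 10

The examples and the hardness instances share one structure. A *chain network* has distinct nodes $j$, $o$, $c_0=i,c_1,\dots,c_h$ and $n_1,\dots,n_h$, and possibly others. Its *hubs* are $j,c_0,\dots,c_h$. We require that:

- the unexcited nodes other than $j$ are exactly $n_1,\dots,n_h$;
- $\mathcal N_{n_s}^-=\{c_{s-1},c_s\}$ and $\mathcal N_{n_s}^+=\{j,m_s\}$, for some excited node $m_s$;
- the only edge at $o$ is $o\to j$;
- $c_1,\dots,c_h$ are not in-neighbors of $j$;
- every in-neighbor of $j$, except $i$ and $o$, is an out-neighbor of a hub.

**Lemma 15.** In a generic chain network:

(a) Every probe is nonzero at all hubs, and $a_{\rm inv}=|\mathcal N_j^-|-2$.

(b) Let $\mathcal S\supseteq\{i,j\}$ avoid $o$ and all $c_s,n_s$ with $s\ge1$. Suppose that, for each hub $k$, the nonzero members of the family $(\tau_l)_{l\in\mathcal O_k\cup\{j\}}$ are independent. Then $\mathcal S$ is identifying.

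**Proof.** (a) A probe vanishes at each $n_s$, so its remaining equations are

$$p_j=G_{ji},\qquad G_{n_sc_{s-1}}p_{c_{s-1}}+G_{n_sc_s}p_{c_s}=0\quad(s=1,\dots,h).$$

They force all hub entries to be nonzero, and have a solution supported on the hubs. For this support, $\partial\mathcal W$ contains $\mathcal N_j^-\setminus\{o\}$ and has no path to $o$. Proposition 7 gives the claim.

(b) Consider a second model with the same data, marked by primes. Both models satisfy

$$\tau_k=I_{\mathcal Sk}+\sum_{l\in\mathcal N_k^+}\tau_lG_{lk}. \tag{12}$$

We first show that $\mathbb F\tau'_k=\mathbb F\tau_k$ for all $k$. For excited nodes this follows from the data. For $j$ it follows from $\tau_o=\tau_jG_{jo}\ne0$.

For $n_s$ we use descending induction on $s$. The span $V$ of the $\tau_l$ with $l\in\mathcal N_{c_s}^+\setminus\{n_s\}$ is the same in both models, because each such $l$ is excited or equals $n_{s+1}$. We have $\tau_{n_s}\neq0$ by (1). Independence and (12) then give $\tau_{c_s}\notin V$. Applying (12) at $c_s$ in both models, we find

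$$V+\mathbb F\tau_{n_s}=V+\mathbb F\tau_{c_s}=V+\mathbb F\tau'_{n_s}.$$

This space does not contain $\tau_j$. Its intersection with $\operatorname{span}\{\tau_j,\tau_{m_s}\}$ therefore has dimension at most one. By (12) at $n_s$, the nonzero vectors $\tau_{n_s}$ and $\tau'_{n_s}$ both lie in that intersection. This completes the induction.

Now subtract the two versions of (12) at $j$. The difference $\tau_j-\tau_j'$ lies in both $\mathbb F\tau_j$ and $\operatorname{span}\{\tau_l:l\in\mathcal O_j\}$, so it is zero. Subtracting at $i$, and using $\tau_i=\tau_i'$ if $\kappa=1$, gives

$$\tau_j(G_{ji}-G'_{ji})\in\operatorname{span}\{\tau_l:l\in\mathcal O_i\}.$$

Hence $G'_{ji}=G_{ji}$. □

**Construction.** Take $\mathcal S=\{i,j,y_1,\dots,y_a\}$, where the $y$-nodes have no out-neighbors. For $m\in\mathcal S\setminus\{j\}$, a *relay of type $m$* is a new node with out-neighbors exactly $j$ and $m$. Besides $o\to j$ and $i\to j$, introduce the following edges.

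- Each of $j,c_1,\dots,c_h$ feeds one relay of each of the $a+1$ types.
- Node $i=c_0$ feeds one relay of each type $y_1,\dots,y_a$. If $\kappa=1$, it also feeds one of type $i$.
- The hubs $c_{s-1}$ and $c_s$ share one of these relays, called $n_s$. It has type $y_1$ for odd $s$ and type $i$ for even $s$. Every other relay has one in-neighbor.

Excite all nodes except $j,n_1,\dots,n_h$. This is a chain network. By Lemma 15(a), $a_{\rm inv}$ is the number of relays:

$$a_{\rm inv}=(h+1)(a+1)+(a+\kappa)-h=(h+2)a+1+\kappa .$$

For each hub $k$, the nodes of $\mathcal O_k\cup\{j\}$ have disjoint paths to $\mathcal S$: a relay goes to its type, and a measured node is its own path. By (1) and Lemma 15(b), $a^*\le a$. Inequality (4) forces equality.

Deleting the $a+1$ relays fed by $j$ leaves a chain network in which $j$ has no out-neighbors. It has $a_{\rm inv}=(h+1)a+\kappa$ and $a^*\le a$, and (5) forces $a^*=a$. If $\kappa=0$, no relay fed by $i$ returns to $i$, so this network is acyclic. □

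### 8.5 Proof of Theorem 12

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998). For every $\sigma>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite graph with edge set $E$ and a nonempty relation $\Pi_e\subseteq\Sigma^2$ on each edge, distinguish whether some labeling of the vertices satisfies all relations, or every labeling satisfies at most a fraction $\sigma$.

Its use for sparse linear problems goes back to Arora et al. (1997). Here the coefficients are generic, so the reduction must be carried by the topology. We also need a gap for every partial solution, which we obtain by using pairs of edges.

A *covering instance* consists of finite sets $\mathcal E,\mathcal Y,\mathcal Z$, a surjection $\phi:\mathcal Y\to\mathcal E$, and a set $\mathcal Z(y)\subseteq\mathcal Z$ for each $y\in\mathcal Y$. Write $N=|\mathcal E|$ and $\mathcal Z(\mathcal Y')=\bigcup_{y\in\mathcal Y'}\mathcal Z(y)$.

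**Lemma 16.** For every integer $\gamma\ge2$, it is NP-hard to distinguish the following covering instances with $N\ge\gamma$.

- *Yes:* some $\mathcal Y_0$ is mapped bijectively onto $\mathcal E$ and has $|\mathcal Z(\mathcal Y_0)|\le N/\gamma$.
- *No:* every $\mathcal Y'\subseteq\mathcal Y$ has $|\mathcal Z(\mathcal Y')|\ge\gamma|\phi(\mathcal Y')|$.

**Proof.** Take $\sigma=\gamma^{-4}$ and $M=|E|$. Put $\mathcal E=E\times E\times\{1,\dots,2\gamma\}$, so that $N=2\gamma M^2$. Let $\mathcal Z$ consist of disjoint blocks, one of size $M\deg v$ for each vertex $v$ and each label.

An element $y$ consists of a triple $\phi(y)\in\mathcal E$ and an allowed label pair for each of its two edges. The set $\mathcal Z(y)$ is the union of the at most four corresponding blocks. A labeling that satisfies all edges yields a set $\mathcal Y_0$ with $|\mathcal Z(\mathcal Y_0)|=2M^2=N/\gamma$.

In the other case, fix a nonempty $\mathcal Y'$. Let $A_v$ be the set of labels of $v$ whose blocks lie in $\mathcal Z(\mathcal Y')$. For $e=vv'$, put $\ell_e=(|A_v|+|A_{v'}|)/2$, and let $\lambda=M^{-1}\sum_e\ell_e$. Then $|\mathcal Z(\mathcal Y')|=2M^2\lambda$.

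Let $F$ be the set of edges with an allowed pair in $A_v\times A_{v'}$, and write $|F|=fM$. Label each vertex independently and uniformly from $A_v$, or arbitrarily if $A_v$ is empty. An edge $e\in F$ is satisfied with probability at least $\ell_e^{-2}$. By convexity,

$$\sigma M\ge\sum_{e\in F}\ell_e^{-2}\ge\frac{|F|^3}{(\sum_{e\in F}\ell_e)^2}\ge\frac{Mf^3}{\lambda^2}.$$

Thus $f^2\le f^{3/2}\le\lambda/\gamma^2$. Both edges of each triple in $\phi(\mathcal Y')$ belong to $F$. Therefore

$$|\phi(\mathcal Y')|\le f^2N\le2M^2\lambda/\gamma=|\mathcal Z(\mathcal Y')|/\gamma .\qquad\square$$

**Construction.** Take $\gamma\ge h+2$. Start from the nodes $j,o,c_s,n_s$ and their edges in a chain network, including $i\to j$. Let each $m_s$ be a new node without out-neighbors. Add the nodes $\mathcal Y\cup\mathcal Z$, and a relay $(k,x)$ for every hub $k$ and every $x\in\mathcal E$. For all hubs $k$ and all $x\in\mathcal E$, $y\in\mathcal Y$, add the edges

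$$k\to(k,x)\to j,\qquad (k,\phi(y))\to y,\qquad k\to z\ \ (z\in\mathcal Z),\qquad z\to y\ \ (z\in\mathcal Z(y)).$$

Excite all nodes except $j,n_1,\dots,n_h$. The construction takes polynomial time, and Lemma 15(a) gives

$$a_{\rm inv}=(h+2)N+h. \tag{13}$$

**Yes instances.** Measure $i,j$, all $m_s$, the set $\mathcal Y_0$ and the set $\mathcal Z(\mathcal Y_0)$. A node $z\in\mathcal Z\setminus\mathcal Z(\mathcal Y_0)$ reaches no sensor, so $\tau_z=0$.

For each hub $k$, the other nodes of $\mathcal O_k\cup\{j\}$ have disjoint paths to the sensors. The relay $(k,x)$ goes to the $y\in\mathcal Y_0$ with $\phi(y)=x$, the node $n_s$ goes to $m_s$, and measured nodes are their own paths. By Lemma 15(b),

$$a^*\le N+N/\gamma+h\le N\big(1+(h+1)/\gamma\big). \tag{14}$$

Since $N\ge\gamma$, case 1 of the theorem holds when $\gamma$ is large enough in terms of $h,\varepsilon,C$.

**No instances.** Let $\mathcal S$ be identifying. By Proposition 8 and Lemma 15(a), all hubs are clear. For each $s$, at least one of $n_s,m_s$ is measured. Otherwise $\tau_{n_s}=\tau_jG_{jn_s}$ would mask $c_s$.

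Fix a hub $k$, and let $\mathcal E_k=\{x:(k,x)\notin\mathcal S\}$. We claim that

$$|\mathcal S\cap(\mathcal Y\cup\mathcal Z)|\ge(1+\gamma)|\mathcal E_k|. \tag{15}$$

Let $\mathcal C$ be a minimum separator from $\mathcal O_k$ to $\mathcal S$. Since $k$ is clear, there are $|\mathcal C|+1$ disjoint paths from $\mathcal O_k\cup\{j\}$ to $\mathcal S$, one of which starts at $j$. The other paths avoid $j$, each meets $\mathcal C$ exactly once, and together they exhaust $\mathcal C$. In particular $j\notin\mathcal C$, so all relays $(k,x)$ belong to $\mathcal C$.

Put $\mathcal Y'=(\mathcal S\cap\mathcal Y)\setminus\mathcal C$. The edges into $\mathcal Y'$ show that $\mathcal Z(\mathcal Y')\subseteq\mathcal C$.

The relays $(k,x)$ with $x\in\mathcal E_k$ and the nodes of $\mathcal Z(\mathcal Y')\setminus\mathcal S$ therefore lie on distinct paths. None of them is measured, so each has a successor on its path. This successor is not $j$, hence it lies in $\mathcal Y$. It ends the path and is outside $\mathcal C$, so it lies in $\mathcal Y'$. Consequently,

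$$\mathcal E_k\subseteq\phi(\mathcal Y'),\qquad|\mathcal Y'|\ge|\mathcal E_k|+|\mathcal Z(\mathcal Y')\setminus\mathcal S| .$$

Adding $|\mathcal Z(\mathcal Y')\cap\mathcal S|$ to both sides of the inequality and using the No property proves (15).

Counting sensors now gives

$$|\mathcal S|-2\ge h+\sum_{k\text{ hub}}(N-|\mathcal E_k|)+(1+\gamma)\max_k|\mathcal E_k|\ge h+(h+2)N .$$

By (13) and Proposition 7, $a^*=a_{\rm inv}$. The arguments hold for every generic $G$ and every choice of known gains. □

### 8.6 Proof of Corollary 13

Use the preceding network with $h=0$, deleting the relays $(j,x)$ and all edges leaving $j$. It is an acyclic chain network. Declare the relays $(i,x)$ inaccessible.

For any $\mathcal Y_0$ mapped bijectively onto $\mathcal E$, the set $\{i,j\}\cup\mathcal Y_0\cup\mathcal Z(\mathcal Y_0)$ is identifying by Lemma 15(b). It also satisfies the invariance conditions of Weerts et al. (2020), with $\mathcal Y_0$ as indirect observations of the relays. Indeed, the transfer from the relays to $\mathcal Y_0$ is diagonal and nonsingular. Every path from $i$ to $\mathcal Y_0\cup\{j\}$, other than the target, meets a relay or $\mathcal Z(\mathcal Y_0)$. No edge leaves $j$.

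A Yes instance has such a set with at most $2N$ additional sensors. In a No instance, (15) with $\mathcal E_i=\mathcal E$ shows that every identifying set needs at least $(1+\gamma)N$. Since $\gamma$ is arbitrary, the result follows. □

### 8.7 Proof of Theorem 14

In this proof, omit the equation $(Kp)_j=0$ from the definition of a probe. Section 8.2 applies with $d$ supported in $\mathcal U$. Then $d_j=0$, so the known gain $R_j$ is not changed. Every identifying set thus has a probe supported on clear nodes.

There are now $h$ equations, so a minimal support has at most $h+1$ nodes. Start Step b of Section 8.3 from $\{i\}$. Every violated equation is in $\mathcal U$, and we obtain a minimal support with

$$\rho(\partial\mathcal W)\le(h+1)a^*+1+\kappa .$$

Enumeration as in Step c of Section 8.1 finds a minimal support with the smallest value of $\rho(\partial\mathcal W)$ in polynomial time.

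Construct $\mathcal D,\mathcal S,\mathcal B,\hat u$ from it as in Step a of Section 8.1. Relation (6) is unchanged. If $j\notin\mathcal W$, equation (7) may acquire a self-loop term $\ell w_j$, but in that case $p_j=0$. The input $\hat u$ is supported in $\mathcal R\setminus\mathcal B$.

Put $\hat r_k=\hat u_k/R_k$, using the true gains. In any model with the same data, the noise-free response of $w_{\mathcal S}$ to $\hat r$ is $p_{\mathcal S}$. Substitution into that model's version of (7) gives $p_j=G'_{ji}+R_j\hat r_j$. Since $R_j$ is known, this determines $G'_{ji}$. Hence $\mathcal S$ is identifying, and $|\mathcal D|\le(h+1)a^*+\kappa$.

For hardness, take the network of Section 8.5, delete the relays $(j,x)$ and all edges leaving $j$, and excite $j$ with a known gain. Lemma 15(b) still gives (14) for Yes instances. Every probe is still nonzero at $c_0,\dots,c_h$, so these nodes are clear for every identifying set. In a No instance, (15) applies to each of them, and the same count gives $a^*\ge(h+1)N+h$. Taking $\gamma$ large completes the proof. □
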